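# A Conditionally Tight Threshold for Efficient Memory Allocation in Quantum Switches with Lossy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum switch with fewer memories than clients must allocate them before it learns which link-level entanglement (LLE) attempts succeed. We ask what fraction of the capacity region can be guaranteed with polynomial running time and polynomial backlog, when every attempt succeeds with probability $p$ and LLEs last one slot. For bipartite requests and $p\le 1/32$, we give a policy that reaches every fraction below $2p/(1+p)$. For all $p\le 1/2$, a second policy reaches every fraction below $15/16$ of this value. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no policy exceeds $2p/(1+p)$ for any $p<1$. Under the same assumptions, the threshold for $k$-partite requests is asymptotic to $\frac{k}{k-1}p^{k-1}$ as $p\to0$.

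## I. Introduction

Quantum processors can be joined into a larger machine by a switch that supplies them with entanglement. The switch creates LLEs with its clients and then measures its own qubits to serve end-to-end requests. Each LLE attempt occupies a memory, and over a lossy link most attempts fail. The choice of which clients receive a memory therefore determines the throughput.

Promponas, Valls and Tassiulas [1] introduced this allocation problem. They characterized the capacity region and gave a throughput optimal policy, MEW, which takes exponential time. They also gave a polynomial-time variant, MEW2, for bipartite requests when attempts never fail. The work in [2] studies how the region scales, and [3] studies age metrics under the same memory constraint. Srikant [4] obtains a fraction of capacity in polynomial time when every client has its own buffer, so that no allocation is needed. These works leave open how much capacity an efficient allocation can deliver when attempts fail.

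Running time alone is a weak requirement, since a scheduler can spread a long search over many slots while its queues grow [5]. Following Shah, Tse and Tsitsiklis [6], who proved hardness of low-delay scheduling in wireless models, we also require polynomial backlog. This paper makes the following contributions:

- For bipartite requests and $p\le1/32$, we give an efficient policy for every fraction below $2p/(1+p)$. It rounds a linear program with non-backtracking random walks (Section III).
- We prove that $2p/(1+p)$ cannot be exceeded for any $p<1$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Section III). Under these assumptions, the case $p=1$ solved by MEW2 is the only one in which efficient policies can approach the whole region.
- For $p\le1/2$, we approach the same value up to a factor $1-p^2(1-p)/2$. For $k$-partite requests, we find the conditional threshold up to a factor $1-O(\sqrt p)$ (Section IV).

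## II. Quantum Switch Model & Efficient Policies

### A. Switch model and operation

We use the model of [1] with a common success probability $p$. There are $N$ clients, $M$ memories, and a set $E$ of $R$ request types. The types are distinct sets of $k$ clients, where $2\le k\le M\le N$. For $k=2$ we call them edges. In slot $t$:

1. The switch allocates memories to a set $S$ of at most $M$ clients.
2. Each client in $S$ becomes *active* (obtains an LLE) independently with probability $p$. A type is active if all its clients are.
3. The switch serves a family of pairwise disjoint active types, with indicator vector $b(t)$. Unused LLEs expire.

The queues start empty and follow
$$Q(t+1)=[Q(t)-b(t)]^++A(t),$$
where the $A_e(t)$ are independent Bernoulli variables with means $\lambda_e$.

The capacity region $\Lambda$ is the set of expected service vectors of randomized one-slot rules [1, Prop. 1]. It is convex and closed downwards in $\mathbb R_+^E$. For weights $w\ge0$, put $\mathrm{OPT}(w)=\max_{x\in\Lambda}w\cdot x$. MEW attains $\mathrm{OPT}(Q(t))$ in each slot by enumeration.

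### B. Efficient policies

Throughout, $k$ and the rational number $p\in(0,1)$ are constants.

**Definition 1.** A fraction $a\in[0,1]$ is *efficiently achievable* if there are a randomized policy and a polynomial $\psi$ such that, for every switch $(N,M,E)$:

- the policy uses time at most $\psi(N+\log t)$ in slot $t$;
- for every $\lambda\in a\Lambda$ and every $T\ge1$,
$$\frac1T\sum_{t=1}^T\sum_{e\in E}\mathbb E[Q_e(t)]\le\psi(N).\tag{1}$$

Let $\alpha_k(p)$ be the supremum of these fractions.

Our policies do not know $\lambda$. Our upper bounds hold even for policies that do. The usual max-weight argument [7] reduces achievability to a single slot.

**Lemma 1.** Suppose a randomized polynomial-time rule, given any integer weights $w\ge0$, allocates and serves so that $\mathbb E[w\cdot b]\ge a\,\mathrm{OPT}(w)$. Then $\alpha_k(p)\ge a$.

*Proof.* Use $w=Q(t)$, and let $\lambda\in a'\Lambda$ with $a'<a$. The conditional drift of $\|Q(t)\|^2$ is at most $2R-2(a-a')\mathrm{OPT}(Q(t))$. Attempting only the longest queue shows that $\mathrm{OPT}(Q)\ge p^k\sum_eQ_e/R$. Summing over $t$ bounds the left side of (1) by $R^2/((a-a')p^k)$. ∎

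### C. Hardness assumption

The Small-Set Expansion Hypothesis [8] states that for every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish. Either some vertex set of volume $\delta$ in a given graph has expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

**Assumption 1.** The Small-Set Expansion Hypothesis holds, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Only the upper bounds use this assumption.

## III. The Threshold and a Policy That Attains It

### A. Bipartite requests

**Theorem 1.**

(a) If $p\le1/32$, then $\alpha_2(p)\ge\dfrac{2p}{1+p}$.

(b) If $p\le1/2$, then $\alpha_2(p)\ge\Big(1-\dfrac{p^2(1-p)}2\Big)\dfrac{2p}{1+p}$.

(c) Under Assumption 1, $\alpha_2(p)\le\dfrac{2p}{1+p}$ for every $p\in(0,1)$.

In particular, under Assumption 1, $\alpha_2(p)=2p/(1+p)$ for all $p\le1/32$.

*Proof.* See Sections VII-B, VII-C and VII-E. ∎

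The next lemma explains the constant. Write $\beta=p^2/(1+p)$.

**Lemma 2.** Suppose every client of a request graph holds a memory.

(i) On a path, some rule serves each edge with probability $\beta$.

(ii) On a cycle, if $p\le1/2$, some rule serves each edge with probability at least $(1-p^2(1-p)/2)\beta$.

(iii) On a forest with $n$ vertices, every rule serves at most $\beta n$ edges in expectation.

*Proof.* See Section VII-A. ∎

Disjoint pairs, as selected by MEW2, yield $p^2/2$ services per memory. Long paths yield about $\beta$. A set of clients with many request types among them can use nearly every LLE, and yields about $p/2$. The hardness proof hides such dense sets in instances that cannot be efficiently told apart from ones where every allocation is nearly a forest. The threshold is the ratio $\beta/(p/2)$.

### B. RPA: Random Path Allocation

Consider the linear program that maximizes $w\cdot x$ over $x\ge0$ and $z\in[0,1]^N$ subject to
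$$\sum_vz_v\le M,\qquad\sum_{e\ni v}x_e\le pz_v,\qquad x_e\le p^2z_v\quad(v\in e).\tag{2}$$
Every $x\in\Lambda$ is feasible, with $z_v$ the probability that $v$ receives a memory. So an optimal solution $(x^*,z^*)$ satisfies $w\cdot x^*\ge\mathrm{OPT}(w)$.

Fix $\epsilon\in(0,1)$. Put $K=\lceil1/\epsilon\rceil$, $z=(1-\epsilon)z^*$ and $s=(1-\epsilon)x^*/p$. Then
$$\sum_vz_v\le(1-\epsilon)M,\qquad\sum_{e\ni v}s_e\le z_v,\qquad s_e\le pz_v\quad(v\in e).\tag{3}$$
Clients with $z_v=0$ are ignored.

**The walk.** Give client $v$ a circle of length $z_v$ containing disjoint arcs $I_{v,e}$ of length $s_e$, one for each edge $e\ni v$. A state is a point on one of the circles.

A step from the circle of $v$ first rotates the point by a uniform amount in $(pz_v,(1-p)z_v)$. If the result lies in $I_{v,e}$ with $e=uv$, the step *traverses* $e$ and jumps to the corresponding point of $I_{u,e}$. Otherwise the step is *idle*.

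A step preserves Lebesgue measure. By (3), two consecutive steps never traverse the same edge. Also, from any state, a given edge is traversed with probability at most $p/(1-2p)$.

**Pieces.** A *trajectory* consists of $K$ successive states, the first drawn from $1/K$ times Lebesgue measure. This defines a finite measure on trajectories, and "mass" refers to integrals against it.

Read a trajectory in order and cut it into *pieces*. The current piece ends at an idle step or at a *collision*, which is a traversal leading to a client already in that piece. The state reached by that step starts the next piece. Each piece is thus a simple path, possibly a single client.

Let $y_e$ be the mass of traversals of $e$. Stationarity shows that the pieces containing $v$ have mass $z_v$, and that
$$y_e=\frac{2(K-1)}Ks_e,\qquad\sum_{e\ni v}y_e\le2z_v,\qquad y_{uv}\le p(z_u+z_v).\tag{4}$$

Finally, add each edge $uv$ as a one-edge piece with mass
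$$c_{uv}=y_{uv}(z_u+z_v)/11.$$
Let $\nu$ be the resulting measure on pieces.

> **Algorithm 1 (RPA).** If $M$ is below a constant $M_0(\epsilon)$, run MEW, which then takes polynomial time. Otherwise, in each slot:
>
> **(S1) Memory allocation.** Solve (2) with $w=Q(t)$. Draw a Poisson process of pieces with intensity $\nu$, and let $S$ be the set of their clients. Allocate memories to $S$ if $|S|\le M$, and idle otherwise.
>
> **(S2) LLE generation.** Attempt an LLE with each selected client.
>
> **(S3) Service.** Serve a maximum-weight matching among the active clients.
>
> **(S4) Queue update.** Remove the served requests and add the arrivals.

The process is easy to sample. For each $j\le K$, draw a Poisson number of independent trajectories with mean $\sum_vz_v/K$, and keep only the $j$th piece of each, if it exists. The one-edge pieces are drawn directly.

Truncation and finite precision give worst-case polynomial time with total variation error $2^{-N}\epsilon$. This error is harmless, because $w\cdot b\le N\,\mathrm{OPT}(w)/p^k$ always holds.

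Reaching the exact constant requires two losses to be repaid in full. An edge lost in a collision is recovered by also serving it in pieces where that collision was possible but did not occur. Overlapping pieces compete for LLEs, but they also share memories, and this saving pays for the one-edge pieces.

## IV. Larger Success Probabilities and Multipartite Requests

### A. Allocation by 2-matchings

A *2-matching* is an edge set of maximum degree at most two, that is, a vertex-disjoint union of paths and cycles. The policy behind Theorem 1(b) replaces (S1) by the following step.

> **(S1b)** Find a 2-matching that covers at most $M$ clients and has at least $1-\epsilon$ times the largest weight of any such 2-matching. Allocate memories to its clients.

Its guarantee comes from a parity argument, which shows that $2x/p$ lies in the 2-matching polytope whenever $x\in\Lambda$ and $p\le1/2$.

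### B. Multipartite requests

**Theorem 2.** For each $k\ge3$ there is a constant $C_k$ such that
$$\alpha_k(p)\ge(1-C_k\sqrt p)\,\frac k{k-1}\,p^{k-1}.$$
Under Assumption 1, $\alpha_k(p)\le\frac k{k-1}p^{k-1}$.

*Proof.* See Sections VII-D and VII-E. ∎

## V. Numerical Evaluation

The table evaluates the bounds of Theorem 1 on $\alpha_2(p)$. No simulation is involved.

| $p$ | Lower bound | Upper bound (Assumption 1) |
|---|---|---|
| 0.01 | 0.0198 | 0.0198 |
| 1/32 | 0.0606 | 0.0606 |
| 0.1 | 0.1810 | 0.1818 |
| 0.25 | 0.3906 | 0.4000 |
| 0.5 | 0.6250 | 0.6667 |

## VI. Conclusions

Under Assumption 1, limited memory cannot be fully exploited with polynomial time and backlog once LLE attempts can fail. For bipartite requests and $p\le1/32$, the best worst-case fraction is then exactly $2p/(1+p)$.

The exact value for larger $p$ remains open, and for $p>1/2$ we have proved only the upper bound. The upper bounds concern large switches with worst-case traffic, so structured traffic may allow more. Unequal success probabilities and longer-lived LLEs are not treated.

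## VII. Appendix

### A. Proof of Lemma 2

(i) Scan the path from one end. The first vertex is *free* if it is active and an independent coin of bias $1/(1+p)$ succeeds. A later vertex is free if it is active and its preceding edge was not served. Serve an edge when its first end is free and its second end is active.

If a vertex is free with probability $p/(1+p)$, the next edge is served with probability $\beta$. The next vertex is then free with probability $p-\beta=p/(1+p)$, and induction applies.

(ii) Orient a cycle of length $n\ge3$. If some vertex is inactive, match each maximal active run greedily from its beginning. Otherwise serve a uniformly rotated maximum matching. Each edge is served with probability
$$\sum_{j\le n-2,\ j\text{ odd}}(1-p)p^{j+1}+p^n\frac{\lfloor n/2\rfloor}n.$$
For even $n$ this equals $\beta(1-p^{n-2}(1-p)/2)$, and $n\ge4$. For odd $n$ it equals $\beta+p^n\big(\frac{n-1}{2n}-\frac p{1+p}\big)\ge\beta$.

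(iii) Root each tree and process it from the leaves upwards, matching an active vertex to an active unmatched child whenever one exists. This gives a maximum matching, since any pendant edge belongs to some maximum matching.

Let $m_v$ be the probability that $v$ is matched to a child. The activity of $v$ is independent of its subtrees, so
$$m_v\le p\sum_{u\text{ child of }v}(p-m_u).$$
Summing gives $\sum_vm_v\le p(pn-\sum_vm_v)$, which is the claim. ∎

### B. Proof of Theorem 1(a)

We use two standard facts about a Poisson process $\Pi$ with finite intensity $\nu$ [9]. They are the Mecke equation and the Poincaré inequality:
$$\mathbb E\sum_{T\in\Pi}F(T,\Pi-T)=\int\mathbb EF(T,\Pi)\,\nu(dT),$$
$$\operatorname{Var}G(\Pi)\le\int\mathbb E\big(G(\Pi+T)-G(\Pi)\big)^2\nu(dT).$$

We construct a random matching of active edges in $S$ and bound its marginals. Step (S3) obtains at least the weight of this matching. For the analysis, draw an independent activity bit for every client, selected or not.

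**Step 1: Collisions within a piece.** Write $y_e=y'_e+y''_e$, where $y''_e$ is the mass of collisions along $e$. Put $C=7/6$.

Consider a step about to be taken from a client $u$, and an earlier client $v$ of the current piece. Let $h$ be the conditional probability that this step traverses $uv$. *Mark* $uv$ as a chord of the piece with probability $Ch\le1$, using a fresh coin.

The walk does not backtrack, so a chord is never a path edge of its piece. Each pair is considered at most once per piece. The marks on $e$ have mass $Cy''_e$.

Each piece now *claims* edges:

- A piece of a trajectory claims path edges by the rule of Lemma 2(i).
- It claims an active chord unless that chord meets an active path edge of the piece, or another active chord of the piece marked at the same or a later step.
- An added one-edge piece claims its edge whenever the edge is active.

The claims of a piece form a matching.

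Condition on the history before a step and on a particular mark at that step. The expected number of other marks from this step to the end of the piece is at most $C$ times the expected number of collisions in the same period. At most one collision occurs, since it ends the piece.

A chord also meets at most four path edges. Given that the chord is active, any other edge meeting it is active with probability $p$. Hence the chord claims on $e$ have mass at least
$$p^2C\big(1-(4+C)p\big)y''_e\ge\beta y''_e.$$
The inequality holds because $C(1-(4+C)p)(1+p)$ decreases in $p$ and equals $37191/36864>1$ at $p=1/32$. In total, the claims on $e$ have mass at least
$$\beta y_e+p^2c_e.\tag{5}$$

**Step 2: Conflicts between pieces.** Let $\tau_e$ be the mass of pieces having $e$ as a path edge or chord. Then
$$\tau_e=y'_e+Cy''_e+c_e\le By_e,\qquad B=\tfrac76+\tfrac2{11}=\tfrac{89}{66}.$$

Give the sampled pieces independent uniform priorities. *Deny* a claim on $e$ if a piece of higher priority has an active path edge or chord that equals or meets $e$. The surviving claims form a matching, with at most one claim on each edge.

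By the Mecke equation and (4), the expected number of denied claims on $e=uv$ is at most
$$\frac{\tau_e}2\Big(p^2\tau_e+p^3\!\!\sum_{e'\ne e,\ e'\cap e\ne\emptyset}\!\!\tau_{e'}\Big)\le\frac32B^2p\cdot p^2y_e(z_u+z_v)\le p^2c_e.$$
The last step uses $\frac32B^2/32<0.086<1/11$. By (5), the expected number of surviving claims on $e$ is at least $\beta y_e$.

**Step 3: The memory constraint.** The function $(z-1+\exp(-z))/z^2$ decreases on $(0,1]$ to $\exp(-1)>4/11$. By (4), $2\sum_ec_e\le\frac4{11}\sum_vz_v^2$. Therefore
$$\mathbb E|S|\le\sum_v\big(1-\exp(-z_v)\big)+2\sum_ec_e\le\sum_vz_v\le(1-\epsilon)M.$$

A piece has at most $K$ clients, so the Poincaré inequality gives
$$\operatorname{Var}|S|\le K\Big(\sum_vz_v+2\sum_ec_e\Big)\le2KM.$$
By the Mecke equation and Chebyshev's inequality, the expected number of claims on $e$ made while $|S|>M$ is at most
$$p^2\tau_e\Pr(|S|>M-K)\le p^2By_e\frac{2KM}{(\epsilon M-K)^2}.$$
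This is at most $\epsilon\beta y_e$ once $M\ge M_0(\epsilon)$.

Each edge therefore lies in a feasible matching with probability at least
$$(1-\epsilon)\beta y_e\ge(1-\epsilon)^3\frac{2p}{1+p}\,x^*_e.$$
Multiply by $w_e$, sum over $e$, apply Lemma 1, and let $\epsilon\to0$. ∎

### C. Proof of Theorem 1(b)

Let an allocation $S$ and a service rule attain $\mathrm{OPT}(w)$, with service probabilities $x_e$. Work in the graph induced by $S$, and put $y=2x/p$.

By Edmonds' theorem [10], the convex hull of the 2-matchings is described by $0\le y_e\le1$, $\sum_{e\ni v}y_e\le2$, and
$$y(E[U])+y(F)\le|U|+\frac{|F|-1}2.\tag{6}$$
Here $E[U]$ is the set of edges inside a vertex set $U$, and $F$ is any odd-sized set of edges leaving $U$. The first constraints hold because $x_e\le p^2$, $\sum_{e\ni v}x_e\le p$ and $p\le1/2$.

For (6), let $Y$ count the active clients in $U$, and let $Z$ count the active edges in $F$. Let $X_1$ and $X_2$ count the served edges in $E[U]$ and in $F$. Since $2X_1+X_2\le Y$ and $X_2\le Z$,
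$$2(X_1+X_2)\le Y+Z-\mathbf 1[Y+Z\text{ is odd}].\tag{7}$$

Fix $u\in U$, and let $d$ be its degree in $F$. It has an even number of active $F$-neighbors with probability $(1+(1-2p)^d)/2\ge1/2$. In that event, changing the activity of $u$ changes the parity of $Y+Z$. Hence $Y+Z$ is odd with probability at least $p/2$.

Taking expectations in (7) and dividing by $p$ gives
$$y(E[U])+y(F)\le|U|+p|F|-\tfrac12,$$
which implies (6).

Thus some 2-matching on at most $M$ clients has weight at least $2\,\mathrm{OPT}(w)/p$. By Lemma 2(i) and (ii), step (S1b) yields expected weight at least
$$(1-\epsilon)\Big(1-\frac{p^2(1-p)}2\Big)\frac{2\beta}p\,\mathrm{OPT}(w).$$

It remains to implement (S1b). Round the weights down to integer multiples $\hat w_e$ of $\epsilon\max_ew_e/N$. A 2-matching has at most $N$ edges and a single edge is feasible, so this loses at most a fraction $\epsilon$ of the optimum. Build an auxiliary graph as follows:

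- Each client $v$ has two copies, joined by an edge of weight $1$.
- Each edge $e=uv$ has two nodes $e_u,e_v$, joined by an edge of weight $(N+1)\hat w_e$. Node $e_u$ is adjacent to both copies of $u$, and $e_v$ to both copies of $v$.
- A clique of $2N$ dummy nodes is adjacent to all client copies.

All unspecified weights are zero.

In a perfect matching, the edges $e$ for which $e_ue_v$ is unused form a 2-matching $H$. A client whose copies are matched to each other is not covered by $H$. Conversely, any 2-matching and any set of $j$ uncovered clients arise this way, because the leftover copies are even in number and can be matched to dummies.

The total weight is $(N+1)\hat w(E\setminus H)+j$, which determines both $\hat w(H)$ and $j$. A perfect matching of prescribed, polynomially bounded weight can be found in randomized polynomial time whenever one exists [11]. Try all totals with $j\ge N-M$ and keep the best $H$. The failure probability can be made arbitrarily small, so Lemma 1 completes the proof. ∎

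### D. Proof of the lower bound in Theorem 2

Program (2) is also a relaxation for $k\ge3$. Define $s$, $z$ and $K$ as in (3), with a rational $\epsilon\in[\sqrt p/2,\sqrt p]$. For bounded $M$, run MEW.

Use the following walk on clients. From $v$, traverse a type $e\ni v$ with probability $s_e/z_v\le p$ and move to a uniformly chosen other client of $e$. With the remaining probability, stay. The measure $z$ is reversible for this walk.

Draw a Poisson process of $K$-state trajectories with initial measure $z/((k-1)K)$. Allocate memories to all clients of traversed types, and idle if there are more than $M$. The traversals of $e$ have mass
$$y_e=\frac{k(K-1)}{(k-1)K}s_e\le2s_e.$$

A trajectory uses at most $(k-1)K$ clients. The number of trajectories is Poisson with mean at most $(1-\epsilon)M/((k-1)K)$. For large $M$, the allocation therefore overflows with probability at most $\epsilon$, even after one trajectory is added.

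Serve each traversed active type that meets no other traversed active type. Apply the Mecke equation to a traversal of $e$, and condition on $e$ being active. Besides overflow, exclude three events:

- The same trajectory traverses $e$ again later. This has probability at most $Kp$.
- Another trajectory traverses $e$. This has probability at most $y_e\le2p$.
- A different traversed type meeting $e$ is active. This has probability at most $(K+2k)p$, since the expected number of such types is at most $K+2k$ and each needs a further active client.

At most one traversal of $e$ avoids all these events, and then $e$ is served. So $e$ is served with probability at least
$$p^ky_e\big(1-(2K+2k+2)p-\epsilon\big)\ge(1-C_k\sqrt p)\frac k{k-1}p^{k-1}x^*_e.$$
Lemma 1 applies. ∎

### E. Proof of the upper bounds in Theorems 1 and 2

We use the following theorem of Raghavendra, Steurer and Tulsiani [12, Thm. 3.5]. We have fixed their completeness parameter to a small constant and bounded the Gaussian noise stability by $\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)}$. A weighted graph on $V$ is represented by its reversible walk operator $P$ and stationary law $\pi$. Norms and inner products refer to $\pi$.

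**Theorem 3 ([12]).** Assume the Small-Set Expansion Hypothesis. There is $c\in(0,1)$ such that, for every integer $q\ge2$ and every $\zeta>0$, the following cases are NP-hard to distinguish.

- **Yes:** $V$ has a partition $V_1,\dots,V_q$ with $\pi(V_j)=1/q$ and $\langle\mathbf 1_{V_j},P\mathbf 1_{V_j}\rangle\ge1/(2q)$.
- **No:** $\langle\mathbf 1_U,P\mathbf 1_U\rangle\le\pi(U)^{1+c}+\zeta$ for every $U\subseteq V$.

The relation between small-set expansion and operator norms used in Step 1 is in the spirit of Barak et al. [13]. The sparsification in Steps 2 and 4 follows Lee and Manurangsi [14].

The queueing problem has a further difficulty. The reduction must name an arrival vector without knowing the hidden partition, so one dense set of clients is not enough. We use a product construction in which dense sets cover almost all request types evenly.

Fix a small rational $\epsilon\le1/k$ and put $\delta=\epsilon/12$. The constants $\ell,L,D,q,\zeta$ below are chosen in that order. Constants hidden in $O(\cdot)$ depend only on $k$ and $p$.

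**Step 1: Amplification.** Put $g=c\delta/8$, and let $\ell\ge1/g$ be an even integer. Let $\mathcal D$ be the law on $V^k$ of the endpoints of $k$ independent $\ell$-step walks from a common $\pi$-random vertex. It is symmetric and has marginals $\pi$. Put
$$\eta=2^{-\ell k},\qquad\sigma=\eta/q,\qquad L=\lceil1/(\epsilon^2\eta)\rceil.$$

In the Yes case, Jensen's inequality for the spectral measure gives $\langle\mathbf 1_{V_j},P^\ell\mathbf 1_{V_j}\rangle\ge2^{-\ell}/q$. A second application, on $V_j$, gives
$$\sigma\le m_j:=\mathcal D(V_j^k)=\mathbb E_\pi(P^\ell\mathbf 1_{V_j})^k\le1/q.\tag{8}$$

Now consider the No case. For sets $U,U'$, the quantity $\langle P\mathbf 1_U,\mathbf 1_{U'}\rangle-\zeta$ is at most the smaller of their measures. By considering $U\cup U'$, it is also at most $4$ times the $(1+c)$th power of the larger. Take the geometric mean of these bounds with weights $1-\delta/2$ and $\delta/2$. For $\theta\in[\delta,1-\delta]$ this gives
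$$\langle P\mathbf 1_U,\mathbf 1_{U'}\rangle\le4\,\pi(U)^{\theta+g}\,\pi(U')^{1-\theta+2g}+\zeta,$$
because both exponents are at most $1-\delta/2$ and their sum is at most $1+c\delta/2$.

For $f:V\to[0,1]$ and $r\in(0,1]$, Markov's inequality gives
$$\int_0^1\pi(f>y)^{r+g}\,dy\le(1+1/g)\|f\|_{1/r}.$$
Integrating over the level sets of $f,f':V\to[0,1]$, we obtain, with $C_0=4(1+1/g)^2$,
$$\langle Pf,f'\rangle\le C_0\|f\|_{1/\theta}\|f'\|_{1/(1-\theta+g)}+\zeta.$$

Put $n=1/(\theta-g)$ and $f'=(Pf)^{n-1}$. Then $\|Pf\|_n^n\le C_0\|f\|_{1/\theta}\|Pf\|_n^{n-1}+\zeta$, and hence
$$\|Pf\|_{1/(\theta-g)}\le C_0\|f\|_{1/\theta}+\zeta^{\theta-g}.$$

Iterate from $\theta=1-\delta$ until $\theta\le1/k$. This takes at most $\ell$ steps, and further applications of $P$ do not increase norms. Since $\mathbb E_{\mathcal D}\prod_if_i(v_i)=\mathbb E_\pi\prod_iP^\ell f_i$, Hölder's inequality gives
$$\mathbb E_{\mathcal D}\prod_{i=1}^kf_i(v_i)\le C_1\prod_{i=1}^k\|f_i\|_{1/(1-\delta)}+\zeta_1\tag{9}$$
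for all $f_i:V\to[0,1]$. Here $C_1\ge1$ does not depend on $q$, and $\zeta_1\to0$ as $\zeta\to0$.

Let $\Omega=V^L$, $\bar\pi=\pi^L$ and $\bar{\mathcal D}=\mathcal D^L$. Inequality (9) extends to $\bar{\mathcal D}$ with constant $C_1^L$ and error $LC_1^L\zeta_1$. To see this, apply (9) in the last coordinate. The resulting partial norms are $[0,1]$-valued functions of the other coordinates, so induction applies.

For $\zeta$ small enough in terms of $q$, every $f:\Omega\to[0,1]$ with $\mathbb E_{\bar\pi}f\le\sigma$ therefore satisfies
$$\mathbb E_{\bar{\mathcal D}}\prod_{i=1}^kf(\omega_i)\le2C_1^L\sigma^{k(1-\delta)}.\tag{10}$$

**Step 2: The switch.** Call $\omega\in\Omega$ *rare* if $\bar\pi(\omega)<\epsilon/|\Omega|$. Define
$$\kappa(\omega_1,\dots,\omega_k)=\frac{\bar{\mathcal D}(\omega_1,\dots,\omega_k)}{\prod_i\bar\pi(\omega_i)}$$
if no $\omega_i$ is rare, and put $\kappa=0$ otherwise. Thus $\kappa$ is polynomially bounded in $|V|$.

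Take $N$ to be a sufficiently large polynomial in $|V|$. Below, $o(1)$ denotes a term bounded by $\mathrm{poly}(|V|)/N$. Give the $N$ clients independent labels with law $\bar\pi$. Given the labels, *sample* each $k$-set independently with probability $D\kappa/\binom{N-1}{k-1}$, where $D$ is a large integer.

Delete every sampled set that contains a client of degree above $2D$, or that shares two clients with another sampled set. If $k=2$, also delete every edge on a cycle of length at most $1/\epsilon$. The remaining sets form $E$. Put
$$M=\lceil(1+\epsilon)\sigma N\rceil,\qquad\lambda_0=p\sigma/D.$$

We use the following *degree estimate* twice. Suppose the clients carry i.i.d. data that include their labels. Suppose each sampled set is retained independently with a probability depending on the data of its clients. Let $d$ bound the expected retained degree of a client given its own data.

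Condition on a set $e$ being retained and on the data of its clients. For $u\in e$, the number of other retained sets through $u$ has mean and variance at most $d+o(1)$. Indeed, sets containing a second client of $e$ contribute $o(1)$ to the mean, and pairs of sets sharing a client outside $e$ contribute $o(1)$ to the variance. All other pairs are conditionally independent. By Chebyshev's inequality, if $d$ is large in terms of $\epsilon$ and $k$, then with probability at least $1-\epsilon$ every client of $e$ has retained degree at most $(1+\epsilon)d$.

The number of sampled sets has mean between $(1-k\epsilon)DN/k$ and $DN/k$, and variance $o(1)N^2$. By the degree estimate with $d=D$, the expected number deleted for high degree is at most $\epsilon DN/k$. The other deletions have expectation $o(1)N$. So with probability at least $0.99$,
$$|E|\ge(1-O(\epsilon))DN/k.\tag{11}$$

**Step 3: The Yes case.** We show that, with probability at least $0.99$,
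$$\lambda_0\mathbf 1\in(1+C_2\epsilon)\Lambda\tag{12}$$
for a constant $C_2=C_2(k,p)$.

For $v\in V_j$, put $h(v)=\mathcal D(V_j^k\mid v_1=v)$, so that $\mathbb E_\pi[h\mathbf 1_{V_j}]=m_j$. Put $m=\sum_jm_j\ge\eta$.

Call coordinate $i$ *good* for a $k$-set if the $i$th coordinates of its labels lie in one part and all have $h\ge\epsilon\eta$. Under $\bar{\mathcal D}$, the coordinates are good independently, each with probability between $(1-k\epsilon)m$ and $m$. The number $G$ of good coordinates therefore satisfies
$$\mathbb E\Big[\Big(1-\frac G{Lm}\Big)^+\Big]\le k\epsilon+\frac1{\sqrt{Lm}}\le(k+1)\epsilon.\tag{13}$$

Put $\phi_0=\epsilon\eta^2$, and consider the following one-slot rule.

1. Choose a coordinate $i$ uniformly, and a part $j$ with probability $m_j/m$.
2. Select each client whose $i$th coordinate is some $v\in V_j$ independently, with probability $\phi(v)=\sigma h(v)/m_j$. By (8), $\phi\le1$, and $\phi(v)\ge\phi_0$ whenever $h(v)\ge\epsilon\eta$.
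3. Consider each sampled set for which $i$ is good and whose clients are all selected and active. Retain it with probability $\prod\phi_0/\phi(v)$, the product running over the $i$th coordinates of its clients.
4. Put $d_j=D(p\phi_0)^km_j/(p\sigma)$. Discard a retained set if it shares two clients with another sampled set, or contains a client of retained degree above $(1+\epsilon)d_j$. If more than $M$ clients were selected, idle and regard all retained sets as discarded.
5. Partition the remaining sets into $\lfloor(1+\epsilon)^2d_j\rfloor$ matchings, possibly empty. Choose one uniformly and serve its members that lie in $E$.

The partition exists by the Pippenger–Spencer theorem in Kahn's form [15]. For large $\Delta$, a $k$-uniform hypergraph with maximum degree at most $\Delta$, in which any two edges share at most one vertex, splits into at most $(1+\epsilon)\Delta$ matchings. Here $d_j\ge D(p\phi_0)^k$, so $D$ can be chosen independently of $q$.

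Fix $(i,j)$. A sampled set for which $i$ is good with part $V_j$ is retained with overall probability $(p\phi_0)^k$. Now average also over the random instance. A selected active client with coordinate $v$ has expected retained degree at most
$$Dh(v)\frac{(p\phi_0)^k}{p\phi(v)}=d_j.$$
Also, the clients are selected independently with overall probability $\sigma$. The degree estimate thus shows that a retained set, given its labels, is discarded with probability at most $\epsilon+o(1)$.

For a fixed instance, let $x_e$ be the probability that the sampled set $e$ is in the chosen matching. Let $\xi_{e,i}$ be its probability of being discarded, given that coordinate $i$ is chosen and $e$ is retained. Since $(p\phi_0)^k/d_j=\lambda_0/m_j$,
$$x_e\ge\frac{\lambda_0}{(1+\epsilon)^2Lm}\sum_{i\text{ good for }e}(1-\xi_{e,i}).$$

Put $r_e=(\lambda_0-x_e)^+$. The expected number of sampled sets with labels in any symmetric event is at most $DN/k$ times its $\bar{\mathcal D}$-probability. So (13) and the bound on discards give
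$$\mathbb E\sum_er_e=O(\epsilon)\lambda_0DN=O(\epsilon)M.$$
By Markov's inequality, $\sum_er_e=O(\epsilon)M$ with probability at least $0.99$.

The restriction of $x$ to $E$ lies in $\Lambda$. To serve the deficit $r$, split $E$ greedily into $2kD$ matchings. Within one matching $H$, any $\lfloor M/k\rfloor$ types can be attempted together, and each succeeds with probability $p^k$.

A vector in $[0,1]^H$ with sum at most $\lfloor M/k\rfloor$ is a convex combination of such choices. Hence the restriction of $r$ to $H$ lies in
$$p^{-k}\Big(\lambda_0+\frac{\sum_{e\in H}r_e}{\lfloor M/k\rfloor}\Big)\Lambda.$$
These factors sum to $O(\sigma+\epsilon)$, which is $O(\epsilon)$ for large $q$. As $\lambda_0\mathbf 1\le x+r$, this proves (12).

**Step 4: The No case.** With probability $1-o(1)$, every non-rare label $\omega$ occurs at most $2N\bar\pi(\omega)$ times. Fix such labels.

For a client set $U$ with $|U|\le M$, let $f(\omega)$ be the number of its clients with label $\omega$, divided by $2N\bar\pi(\omega)$. Put $f=0$ on rare labels. Then $0\le f\le1$ and $\mathbb Ef\le\sigma$. By (10), the expected number of sampled sets inside $U$ is at most $C_3N\sigma^{k(1-\delta)}$, where $C_3$ does not depend on $q$.

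Put $n=\lceil(|U|+\epsilon M)/(k-1)\rceil\ge\epsilon\sigma N/k$. A sum of independent indicators with mean $\mu$ reaches $n$ with probability at most $(3\mu/n)^n$. For large $q$, the probability that $U$ contains at least $n$ sampled sets is thus at most
$$\Big(\frac{3kC_3}\epsilon\,\sigma^{k-1-k\delta}\Big)^n\le\sigma^{(k-1)(1-3\delta)n}\le\sigma^{|U|+\epsilon M/2}.$$

Since $\sum_U\sigma^{|U|}\le(1+\sigma)^N\le3^M$, a union bound shows that, except with probability $(3\sigma^{\epsilon/2})^M\le2^{-M}$,
$$|E[U]|\le\frac{|U|+\epsilon M}{k-1}\qquad\text{for all }|U|\le M.\tag{14}$$

Put $\mu_2=\beta$, and $\mu_k=p^k/(k-1)$ for $k\ge3$. We claim that (14) limits the expected number of services under any allocation $S$ to $(\mu_k+2\epsilon)M$. For $k\ge3$, this follows by counting active types.

For $k=2$, each component of the graph on $S$ that contains a cycle has more than $1/\epsilon$ vertices. There are therefore at most $\epsilon M$ such components. Applying (14) to their union shows that deleting at most $2\epsilon M$ edges leaves a forest. Lemma 2(iii) proves the claim.

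**Step 5: Simulating the policy.** Suppose some fraction $a>k\mu_k/p$ is efficiently achievable with polynomial $\psi$. Give every request type the arrival rate
$$\lambda_e=\frac{a\lambda_0}{1+C_2\epsilon},$$
which can be computed without the hidden partition.

In the Yes case, (12) gives $\lambda\in a\Lambda$. The left side of (1) is then at most $\psi(N)$ for every $T$.

In the No case, (11) shows that the total arrival rate is at least $(1-O(\epsilon))apM/k$. For small $\epsilon$ and large $N$, this exceeds $(\mu_k+2\epsilon)M$ by at least one. Allocations precede the LLE outcomes, so Step 4 applies in every slot. The expected total backlog thus grows by at least one per slot, and the left side of (1) is at least $(T-1)/2$.

Take $T=2\lceil\psi(N)\rceil+7$, so that the two bounds differ by at least $3$. The time-averaged backlog of one run lies in $[0,RT]$. Polynomially many simulations therefore estimate its mean to within $1$ with probability at least $0.99$.

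This distinguishes the two cases of Theorem 3 in randomized polynomial time with probability at least $0.9$, contradicting Assumption 1. Hence $\alpha_k(p)\le k\mu_k/p$. This equals $2p/(1+p)$ for $k=2$, and $\frac k{k-1}p^{k-1}$ for $k\ge3$. ∎
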